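# The Price of Monotonic Improvement in Two-Variable Experimental Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bunin, François and Bonvin gave a condition under which every experiment lowers the cost. We ask how many experiments are needed to reach a gradient of norm $\varepsilon$ under this condition, with two variables in a bounded region. Deterministic algorithms need $\varepsilon^{-2+o(1)}$, so none is essentially faster than steepest descent. A randomized algorithm needs only $O(\varepsilon^{-3/2})$, and this is optimal among all algorithms that guarantee monotonic improvement.

## 1. The Monotonic Improvement Problem

We study the problem

$$
\underset{u}{\text{minimize}}\ \ \phi(u)\qquad\text{subject to}\ \ u\in[-2,2]^2, \tag{1.1}
$$

where $\phi$ is unknown and an experiment at $u$ reveals $\phi(u)$ and $g(u):=\nabla\phi(u)$. An algorithm chooses $u_{k+1}$ from the results at $u_0,\dots,u_k$ and, if it is randomized, from a random seed. Two assumptions fix the scale:

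- **A1:** $\phi$ is $C^2$ on $\mathbb R^2$, and its Hessian has spectral norm at most $1$.
- **A2:** The set $\{\phi\le\phi(u_0)\}$ lies in the closed unit disc.

We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants. The quantity of interest is $N_\varepsilon$, the first index $k$ with $|g(u_k)|\le\varepsilon$.

We distinguish two classes of algorithms.

- An algorithm is *monotone* if, on every problem satisfying A1 and A2, it almost surely has $\phi(u_{k+1})\le\phi(u_k)$ for all $k$. No trial point may be discarded.
- An algorithm is *certified* if every step satisfies
$$
g(u_k)^T(u_{k+1}-u_k)+\|u_{k+1}-u_k\|_1^2\le0. \tag{1.2}
$$

Inequality (1.2) is the improvement condition (3.7) of Bunin, François and Bonvin [2], with all curvature constants equal to $2$. For nonzero steps on Problem (1.1), it implies the rest of their sufficient conditions. Their project-and-filter scheme enforces it on targets supplied by any other method.

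In [2, §7.2], this scheme needs thousands of experiments for a Rosenbrock function of two variables, and the slowness is attributed to the guarantee of improvement. This raises a question. How much of the slowness is forced by the guarantee, and how much could better targets remove? We prove the following for all small $\varepsilon$.

- A randomized certified algorithm has $\mathbb E N_\varepsilon\le C\varepsilon^{-3/2}$ on every problem (Theorem 5.5).
- Every deterministic certified algorithm has $N_\varepsilon\ge\varepsilon^{-2}e^{-C\sqrt{\log(1/\varepsilon)}}$ on some problem (Theorem 6.4).
- There is one problem on which every monotone algorithm has $N_\varepsilon\ge c\,\varepsilon^{-3/2}$ almost surely (Theorem 7.1).

Section 2 reviews the known guarantees, and Section 3 relates step length to cost decrease. The randomized algorithm is stated in Section 4 and analyzed in Section 5. Section 6 treats deterministic algorithms, Section 7 gives the example that proves optimality, and Section 8 lists what remains open.

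## 2. Existing Algorithms and Guarantees

We classify earlier work by whether a worse point may be evaluated.

### 2.1. Algorithms with Unrestricted Experiments

Vavasis [12] showed that steepest descent can be beaten on a box of fixed dimension. On the square, his lower bound of order $\varepsilon^{-1/2}$ for deterministic algorithms was matched up to a logarithmic factor by Bubeck and Mikulincer [1], and exactly by Hollender and Zampetakis [8]. When function values are unavailable, randomization is known to help in one variable [5], and a fast randomized planar method is given in [15]. These methods evaluate points that may be worse than the current one, so they are not monotone.

### 2.2. Descent Algorithms and Safe Algorithms

Steepest descent is monotone and needs $O(\varepsilon^{-2})$ experiments. The bound of [2, §5.2] has the same order on (1.1). Later methods for unknown constraints take $O(\varepsilon^{-3})$ iterations [11] or $O(\varepsilon^{-2})$ iterations [7]. We know of no earlier monotone algorithm with an exponent below $2$ under A1 and A2.

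The exponent $2$ is sharp for steepest descent on examples with unbounded iterates [4], and for all algorithms when the dimension grows with $1/\varepsilon$ [3]. Neither result applies to a bounded planar region.

Our proofs borrow several classical ideas. Section 5 adapts Poincaré's recurrence argument and the transversal argument of Poincaré–Bendixson theory to a damped skew-gradient step. Section 6 uses a resisting oracle [9] whose answers are interpolated afterwards, as in [4]. Its nested geometry is modelled on Whitney's arc of critical points [14]. Spiral valleys like that of Section 7 go back to Curry [6].

## 3. Conditions for Monotonic Improvement

The first lemma shows that certified algorithms are monotone.

**Lemma 3.1 (Descent along a certified step).** *Let $\|\nabla^2F\|\le M$ on the segment $[x,x+d]$, and let $\nabla F(x)^Td+M|d|^2\le0$. Then $|d|\le|\nabla F(x)|/M$, the function $F$ is nonincreasing along the segment, and $F(x+d)\le F(x)-M|d|^2/2$.*

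*Proof.* The first claim follows from the Cauchy–Schwarz inequality. The others hold because the derivative of $t\mapsto F(x+td)$ is at most $-M(1-t)|d|^2$. ∎

Conversely, every monotone algorithm must pay for distance with cost decrease, however it uses its past experiments.

**Lemma 3.2 (A necessary condition for monotonicity).** *There is an absolute $\beta\in(0,1/4]$ with the following property. Run a monotone algorithm on a function satisfying A2 and $\|\nabla^2\phi\|\le2\beta$. For $k\ge1$, let $u_{p(k)}$ be an earlier experiment nearest to $u_k$. Then, almost surely,*

$$
\phi(u_k)\le\phi(u_{k-1})-\beta|u_k-u_{p(k)}|^2, \tag{3.1}
$$

*and $\phi$ is nonincreasing along the segment from $u_{p(k)}$ to $u_k$.*

*Proof.* Fix a smooth $b\ge0$ supported in the open unit disc, with $\|\nabla^2b\|\le1/2$ and $\beta:=b(0)\in(0,1/4]$. Put $b_{v,r}(u)=r^2b((u-v)/r)$. If $|u_0-v|\ge r$, then $\phi+b_{v,r}$ satisfies A1 and A2. For almost every seed, the run is therefore monotone on $\phi$ and on all such functions with rational $v,r$.

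Fix such a seed and let $d=u_k-u_{p(k)}$, which we may assume nonzero. If $r+|v-u_k|<|d|$, the bump is invisible to the earlier experiments. The run on $\phi+b_{v,r}$ then also selects $u_k$, so
$$\phi(u_k)+b_{v,r}(u_k)\le\phi(u_{k-1}).$$
Letting $(v,r)\to(u_k,|d|)$ gives (3.1).

On $[0,1]$, the derivative of $t\mapsto\phi(u_{p(k)}+td)$ has mean at most $-\beta|d|^2$ and Lipschitz constant at most $2\beta|d|^2$. It is therefore nonpositive. ∎

## 4. A Randomized Implementation of the Condition

Condition (1.2) allows short steps that are almost tangent to a level curve. We use them to search along a randomly chosen level for a larger gradient.

Let $\varepsilon\le10^{-4}$, $q=\lceil\varepsilon^{-1/2}\rceil$ and $\tau=1/q$, and let $J$ be the counterclockwise rotation by $90^\circ$. Define

$$
S(u)=u+\tau Jg(u)-4\tau^2g(u),
$$
$$
D(u)=\{u-a\,g(u)+b\,Jg(u):\ (a-0.05)^2+(b+0.02)^2\le0.01^2\}.
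$$

The algorithm repeats the following *stage*. Here $u$ is the current point, and each move is one experiment.

1. **Initialization.** Let $H$ be the smallest of $\varepsilon,4\varepsilon,16\varepsilon,\dots$ with $|g(u)|^2\le H$. Draw $U$ uniformly from $[H/8,H/4]$.
2. **Descent.** While $|g(u)|^2<U$, subtract $|g(u)|^2$ from $U$ and move to $u-g(u)/10$.
3. **Jump.** Move to a uniformly random point of the disc $D(u)$.
4. **Circulation.** Move from $u$ to $S(u)$, $q^2$ times in all.

After each experiment, the algorithm stops if $|g|\le\varepsilon$. If instead $|g|^2>H$, the stage is *interrupted* and a new one begins. A stage in which neither event occurs is *complete*.

Direct substitution shows that all three moves satisfy $g^Td+2|d|^2\le0$. This implies (1.2), so the algorithm is certified. It also makes the derivative of $\phi$ along each move strictly negative on the whole closed segment.

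By Taylor's theorem, the cost decrease divided by $|g|^2$ lies in

$$
[0.095,\,0.105]\ \text{(descent)},\qquad[0.03,\,0.07]\ \text{(jump)},\qquad(0,\,5\tau^2]\ \text{(circulation)}. \tag{4.1}
$$

## 5. Proof of the Randomized Upper Bound

A circulation that finds no larger gradient either fails to come back or closes a loop. We bound the first event using the area of the unit disc, and the second using its diameter.

### 5.1. Bounds for a Single Stage

**Lemma 5.1 (Length and cost range of a stage).** *Consider a stage with parameter $H$ and starting cost $y$.*

1. *It has $H\le16$ and uses at most $2/\varepsilon$ experiments.*
2. *It stays in the band $B=\{y-6H\le\phi\le y\}$.*
3. *Any later stage with the same $H$ starts at cost at most $y-H/300$.*

*Proof.* By A2, the unit disc contains a minimizer of $\phi$. Hence $|g|\le2$ on the disc and $H\le16$. If $H>\varepsilon$, the starting point has $|g|^2>H/4\ge U$, so there is no descent. If $H=\varepsilon$, each descent move reduces $U$ by more than $\varepsilon^2$, so there are at most $1/(4\varepsilon)$ of them. Adding $1+q^2$ proves the first claim.

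Every move starts at a point with $|g|^2\le H$. By (4.1), the total decrease is at most $0.105H/4+0.07H+5H\le6H$.

If the stage jumps, the values of $|g|^2$ at the starts of its descent moves and its jump sum to at least $H/8$. The cost then falls by at least $0.03H/8\ge H/300$. A stage interrupted before its jump is followed by one with a larger $H$, which jumps at once. This proves the third claim. ∎

In particular, the algorithm stops after finitely many stages.

**Definition 5.2 (Returning and wandering stages).** Let a stage start at $v_0$, and put $v_{k+1}=v_k-g(v_k)/10$. Let $\bar k$ be the largest index such that

$$
\varepsilon^2<|g(v_k)|^2\le H\ \text{ for all }k\le\bar k,\qquad \sum_{k<\bar k}|g(v_k)|^2<H/4 .
$$

Let $\sigma$ be the polygonal path $v_0,\dots,v_{\bar k+1}$, and let $\mathcal D=\bigcup_{k\le\bar k}D(v_k)$. Both are determined before $U$ is drawn, and a jump can only land in $\mathcal D$. A complete stage with landing point $z$ *returns* if $S^{iq}(z)\in\mathcal D$ for some $1\le i<q$. Otherwise it *wanders*.

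### 5.2. Wandering Stages

**Lemma 5.3 (Area bound).** *For each $H$, the expected number of wandering stages with parameter $H$ is at most $C\sqrt\varepsilon/H$.*

*Proof.* Condition on the history before a stage. By (4.1), the costs on $D(v_k)$ lie strictly between $\phi(v_{k+1})$ and $\phi(v_k)$, so these discs are disjoint. The jump is made from $v_k$ with probability at most $8|g(v_k)|^2/H$, and $D(v_k)$ has area $10^{-4}\pi|g(v_k)|^2$. The landing point therefore has density at most $C/H$.

The map $S$ is injective, because it differs from the identity by a contraction. For the symmetric matrix $A=\nabla^2\phi$ we have $\operatorname{tr}(JA)=0$, and so

$$
\det S'=1-4\tau^2\operatorname{tr}A+\tau^2(1+16\tau^2)\det A\ \ge\ 1-10\tau^2 .
$$

Thus up to $q^2$ applications of $S$ multiply areas by at least $e^{-11}$.

Let $E$ be the set of $z\in\mathcal D$ such that $|g(S^lz)|^2\le H$ for $0\le l\le q^2$ and $S^{iq}z\notin\mathcal D$ for $1\le i<q$. A wandering stage lands in $E$.

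The sets $S^{iq}(E)$, $0\le i<q$, are pairwise disjoint. Indeed, $S^{iq}z=S^{i'q}z'$ with $z,z'\in E$ and $i>i'$ would give $S^{(i-i')q}z=z'\in\mathcal D$. By the computation in Lemma 5.1, these sets lie in $B$. Hence $\operatorname{area}(E)\le e^{11}\operatorname{area}(B)/q$, and the conditional probability of wandering is at most

$$
C\operatorname{area}(B)/(qH).
$$

By Lemma 5.1, a point belongs to at most $1801$ of the bands with parameter $H$. All bands lie in the unit disc. Summing over these stages and taking expectations completes the proof. ∎

### 5.3. Returning Stages

**Lemma 5.4 (Diameter bound).** *For each $H$, at most $C/\sqrt H$ stages with parameter $H$ return.*

*Proof.* Consider a returning stage, and let $\omega$ be the polygonal path of its circulation.

*The path $\omega$ meets $\sigma$ at least twice.* Write points near $v_k$ as $v_k-ag+bJg$, with $g=g(v_k)$. While $a^2+b^2\le0.01$, the gradient is within $0.1|g|$ of $g$. A circulation move then equals $\tau(Jg+e)$ with $|e|\le0.15|g|$. It increases $b$ by an amount in $[0.85\tau,1.15\tau]$ and changes $a$ by at most $0.15\tau$.

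On $D(v_k)$ we have $a\in[0.04,0.06]$ and $b\in[-0.03,-0.01]$. An orbit starting there reaches $b\ge0$ within $q/20$ moves, keeping $a\in[0.03,0.07]$ and $a^2+b^2\le0.01$. It thus crosses the edge $[v_k,v_{k+1}]$. Applying this to $z$ and to $S^{iq}(z)$ gives two common points, both before the end of the stage. They are distinct because the cost decreases strictly.

*The two paths form a separating loop.* Let $p$ be any common point. By A1, an edge of $\sigma$ containing $p$ has direction within $6^\circ$ of $-g(p)$, and an edge of $\omega$ containing $p$ has direction within $6^\circ$ of $Jg(p)$. In particular, there are finitely many common points.

The cost decreases strictly along both paths. They are therefore simple and visit their common points in the same order. Let $p,p'$ be the first two. Following $\omega$ from $p$ to $p'$, and then $\sigma$ backwards to $p$, gives a simple closed polygon $\Gamma$. Its costs lie in $[\phi(p'),\phi(p)]$.

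At $p$, the polygon turns from about $g(p)$ to about $Jg(p)$, which is a left turn. The convex sector at $p$ is thus on the left of $\Gamma$. This sector is spanned by two strict descent directions. Hence all points near $p$ with cost above $\phi(p)$ are on the right of $\Gamma$.

At $p'$, the polygon turns from about $Jg(p')$ to about $g(p')$, which is a right turn. The convex sector is on the right and is spanned by two strict ascent directions. Hence all points near $p'$ with cost below $\phi(p')$ are on the left of $\Gamma$.

The path of the whole run has cost above $\phi(p)$ before $p$, and below $\phi(p')$ after $p'$. Neither part meets $\Gamma$. By the Jordan curve theorem, $\Gamma$ separates $u_0$ from the final point $u_{N_\varepsilon}$.

*There are few such loops.* The segment $[u_0,u_{N_\varepsilon}]$ must contain a point $v\in\Gamma$. This point satisfies

$$
|g(v)|\le2\sqrt H,\qquad y-6H\le\phi(v)\le y .
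$$

List the returning stages with parameter $H$ in order and keep every $2100$th. By Lemma 5.1, their starting costs differ by at least $7H$. The points $v,v'$ of any two of them thus satisfy

$$
H\le|\phi(v)-\phi(v')|\le2\sqrt H\,|v-v'|+\tfrac12|v-v'|^2 .
$$

This forces $|v-v'|\ge\sqrt H/3$. The segment has length at most $2$ and $H\le16$, so the claim follows. ∎

### 5.4. The Total Number of Experiments

**Theorem 5.5 (Randomized upper bound).** *Under A1 and A2, the certified algorithm of Section 4 satisfies $\mathbb E N_\varepsilon\le C\varepsilon^{-3/2}$.*

*Proof.* Each interruption increases $H$. A complete stage with $H=4^j\varepsilon$ is therefore immediately preceded by at most $j$ consecutive interrupted stages. Likewise, only $O(\log(1/\varepsilon))$ stages are not followed by any complete stage. By Lemmas 5.3 and 5.4, the expected number of stages is at most

$$
C\log(1/\varepsilon)+C\varepsilon^{-1/2}\sum_{j\ge0}(j+1)(4^{-j}+2^{-j})=O(\varepsilon^{-1/2}).
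$$

Each stage uses at most $2/\varepsilon$ experiments. ∎

## 6. A Lower Bound for Every Deterministic Choice of Targets

We now answer the experiments adaptively, so as to lead the algorithm along a winding valley. The algorithm may try to escape by following a level curve along the valley wall. If it loses very little cost while doing so, it must spend many experiments. Otherwise its older experiments lie well above its current level, and we can move the valley floor next to it without contradicting them.

### 6.1. Jets, Wedges and Tracks

We work in magnified coordinates $x=(x_1,x_2)$ and call $x_2$ the *height*. Answers are taken from *working functions*. These are smooth functions on open sets that satisfy

$$
K_0^{-1}\le|\nabla F|\le K_0,\qquad\|\nabla^2F\|\le K_0 .
$$

The absolute constant $K_0$ is chosen to cover the functions (6.1) and (6.2) below. Put $K=4K_0+4$.

**Definition 6.1 (Compatible jets).** A *jet* is a triple $(x,f,g)$ of a point, a value and a gradient. Two jets are *compatible* if, in both orders,
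$$|g-g'|\le K|x-x'|,\qquad |f'-f-g^T(x'-x)|\le K|x-x'|^2.$$

Two jets of working functions are compatible in either of the following cases.

- **(C1)** They come from one working function whose domain contains $[x,x']$.
- **(C2)** They satisfy $|x-x'|\ge1/2$ and $|f-f'|\le4|x-x'|^2$.

In these coordinates, the steps will satisfy $g^Td+M|d|^2\le0$ for a constant $M\ge K$ fixed in Section 6.3. If $y$ is the current cost, we call $\{F\le y\}$ the *accessible set* of $F$. By Lemma 3.1, a step cannot leave a closed accessible set. It has length at most $1$ and lowers the cost by at least $|d|^2$.

Let $\alpha=10^{-4}$. Fix a smooth even convex function $h$ with $h(t)=|t|$ for $|t|\ge1$. It is $1$-Lipschitz and satisfies $|t|\le h(t)\le\max(|t|,1)$. A *wedge with axis $a$* is a function

$$
V(x)=h(x_1-a)-\alpha x_2+b \tag{6.1}
$$

on $\mathbb R^2$. Wedges are $2$-Lipschitz.

**Definition 6.2 (Outlets).** Let the last answer be a jet of the working function $F$, with cost $y$. We call $F$ an *$R$-outlet at $z$* if, in coordinates centred at $z$, the following hold.

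- Its accessible set is closed, and the part at heights at most $R$ lies in $[-R,R]^2$.
- On the whole half-plane $x_2>R$, it equals a wedge with axis $|a|\le R$. This wedge is at least $y$ on the line $x_2=-R$.

Next, fix a large integer $\rho$ and put $m=\rho^2$. The *track* is a smooth curve made of $\rho$ rows. A row consists of vertical segments of length $100$, spaced $100$ apart and traversed alternately up and down. It has $\rho$ upward segments, including the first and the last. Consecutive segments are joined by congruent copies of one smooth U-turn, with curvature at most $1/40$, height at most $60$ and length at most $200$. The last segment of a row is prolonged into the first segment of the next row, which lies $400$ higher and runs in the opposite horizontal direction.

The midpoints of the upward segments are *stations* $1,\dots,m$. Straight vertical extensions add station $0$ at the origin, $400$ below station $1$, and station $m+1$, $400$ above station $m$. The track continues for a length of $20$ beyond each of these two.

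Dilate the track by $R\ge1$. Let $s$ be arclength from the origin, let $n$ be signed distance to the right of the track, and let $s_i$ be the position of station $i$. With $\Lambda=2000$, the construction has the following properties.

- **(T1)** The tube $|n|<20R$ is embedded and lies in $[-\Lambda\rho R/2,\Lambda\rho R/2]^2$. On it, $|\nabla s|\le2$, and the first two derivatives of the coordinates $(n,s)$ and of their inverse are bounded by absolute constants.
- **(T2)** We have $400R\le s_{i+1}-s_i\le600R$. On *box $i$*, given by $|n|<20R$ and $|s-s_i|<20R$, the coordinates $(n,s)$ are a translate of $(x_1,x_2)$.
- **(T3)** The part of the tube with $s\ge2R$ lies at heights at least $2R$.
- **(T4)** In coordinates centred at station $i$, let *cone $i$* be $\{x_2>10R,\ |x_1|<R+\alpha x_2\}$. Its distance from the part of the tube with $s\le s_i+R$ is at least $R$.

### 6.2. The Recursive Adversary

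Put $R_j=\rho^3(\Lambda\rho)^j$ for $j\ge-1$. All comparisons of scales below hold once $\rho$ exceeds an absolute constant.

**Proposition 6.3 (The strategy of level $j$).** *Let $j\ge0$. Suppose that the current point is the origin, the current cost is $0$, and the last answer is the jet of a wedge $V$ with axis $|a|\le\alpha R_{j-1}$. Then there is an answering strategy that keeps all experiments in $[-R_j,R_j]^2$. It either continues forever, or ends after at least $\rho^{2j}$ experiments with an $R_j$-outlet at the origin.*

*Let $\mathcal J$ consist of the starting jet, all answers and, if the strategy ends, the jets of the outlet on its accessible set at heights at most $10R_j$. Then:*

*(a) all values in $\mathcal J$ lie in $[-R_{j-1}^2,0]$;*

*(b) each member of $\mathcal J$ is a jet of $V$ or is based at height at least $R_{j-1}$;*

*(c) the members of $\mathcal J$ are pairwise compatible.*

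*Proof.* Write $R=R_{j-1}$. Since $V(0)=0$ and $h(a)\le\alpha R$, we have
$$V(x)\ge|x_1-a|-\alpha(R+x_2).$$
Hence $V$ is an $R'$-outlet at the origin for every $R'\ge R$. It remains one while answers are taken from it.

For $j=0$, answer one experiment with $V$ and end. Claim (a) holds because $\alpha(R+10R_0)\le R^2$. Claim (b) is immediate, and (c) follows from (C1).

Now let $j\ge1$. Put $r=R_{j-2}$ and $\lambda=\alpha r/2$, and use the track dilated by $R$. The strategy proceeds in legs $i=0,1,\dots$, of which there are at most $m+1$.

*Travelling to the next station.* Leg $i$ begins with an $R$-outlet $F_i$ at a point $z_i$ satisfying $|n(z_i)|\le R/4$ and $s_i\le s(z_i)\le s_i+1$. Initially, $z_0=0$ and $F_0=V$.

Let $y_i$ be the cost when the leg begins. By Definition 6.2, the wedge of $F_i$ has the form $h(n-a_i)-\alpha s+b_i$ in box $i$, where

$$
|a_i|\le2R,\qquad b_i\ge y_i-1+\alpha(s_i-R).
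$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,20]$ and to $0$ on $[30,\infty)$. On the part of the tube with $s_i+2R<s<s_{i+1}+20R$, define

$$
G_i=h\!\left(n-a_i\,\chi\!\left(\frac{s-s_i}{R}\right)\right)-\alpha s+b_i . \tag{6.2}
$$

By (T1), its first and second derivatives are bounded by absolute constants. Its derivative along the bounded vector field $\partial_s+(a_i\chi'/R)\,\partial_n$ equals $-\alpha$. It is therefore a working function.

Answer with $F_i$ in box $i$ and with $G_i$ on its domain. They agree where both apply. By (T2) and the bound on $b_i$,

$$
G_i\ge y_i+|n-a_i\chi|-R/4 . \tag{6.3}
$$

The accessible set thus lies in $\{|n|\le3R,\ s\ge s_i-R\}$, and it is closed except at the far end $s=s_{i+1}+20R$.

End the leg at the first experiment $z_{i+1}$ with $s\ge s_{i+1}$, and call its cost $y$. In box $i+1$, the function $G_i$ is the wedge

$$
W=h(n)-\alpha s+b_i .
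$$

Steps have length at most $1$, so $s(z_{i+1})\le s_{i+1}+1$. By (6.3), $|n(z_{i+1})|\le R/4$.

*Moving the valley floor.* Suppose that $i<m$ and that the following test is passed: every experiment so far in this level-$j$ strategy with cost below $y+1$ lies within distance $\lambda$ of $z_{i+1}$. With $\nu=n(z_{i+1})$, put

$$
\tilde a=\operatorname{sign}(\nu)\max(|\nu|-2\lambda,0),\qquad
\widetilde W=h(n-\tilde a)+|\tilde a|-\alpha s+b_i .
$$

Then $\widetilde W\ge W$, because $h$ is $1$-Lipschitz. Since $\lambda\ge2$, the two wedges agree near the closed disc of radius $\lambda$ about $z_{i+1}$. The axis of $\widetilde W$ is within $2\lambda=\alpha r$ of $z_{i+1}$.

We may therefore run the strategy of level $j-1$ at $z_{i+1}$ with the wedge $\widetilde W$, after shifting the origin and the cost. Denote its family of jets by $\mathcal J_{i+1}$. If it ends, it supplies the outlet $F_{i+1}$ for the next leg.

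*Ending.* If $i=m$ or the test fails, the strategy ends. In the first case, it has completed $m$ strategies of level $j-1$, and hence at least $\rho^{2j}$ experiments. In the second case, some string of steps has $\sum|d|>\lambda$ and $\sum|d|^2<1$. By the Cauchy–Schwarz inequality, this string has more than $\lambda^2\ge\rho^{2j}$ steps.

To obtain the outlet, extend the working function of the last leg by $W$ on cone $i+1$ and on the half-plane $x_2>R_j$. This is consistent by (T1) and (T4). Above the station, the set $\{W\le y\}$ has half-width at most $R/4$ plus $\alpha$ times the height above the station. It therefore passes from the box into the cone and stays strictly inside it. So the accessible set is closed, and its part at heights at most $R_j$ lies in $[-R_j,R_j]^2$.

The axis of $W$ is within $R_j/2$ of the origin. Also, $W\ge y$ at all heights more than $R/(4\alpha)$ below $z_{i+1}$, which includes the line $x_2=-R_j$. We thus have an $R_j$-outlet. All experiments lie in the tube, and hence in $[-R_j,R_j]^2$.

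*Proof of (a) and (b).* Let $\mathcal J_0$ be the family of jets of $V$ on $\{V\le0,\ x_2\le10R\}$. Each member of $\mathcal J$ is of one of three types.

- A *station jet* belongs to some $\mathcal J_i$ and has $|s-s_i|\le4R$.
- A *leg jet* is a jet of some $G_i$ with $s_i+4R<s\le s_{i+1}+11R$. Unless leg $i$ is the last, it is an actual answer given during that leg.
- A *cone jet* is a jet of the final wedge $W$ in the final cone.

Station jets and leg jets have $|n|\le3R$.

By induction, the values of each lower-level strategy span at most $r^2$. By (6.3), each $G_i$ lowers the range by at most a further $R/4$. The final wedge and $\mathcal J_0$ together account for at most $R+R_j$. All values are therefore at least
$$-(m+2)(r^2+R)-R_j\ \ge\ -R^2,$$
where we used $R=\Lambda\rho r\ge\rho^3$. This proves (a).

The station jets at station $0$ are jets of $V$. All other jets lie at heights at least $R$, by (T3). This proves (b).

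*Proof of (c).* By (a) and (C2), it suffices to consider two jets less than $R$ apart. If one is a cone jet, then (T4) shows that both are jets of the final wedge, and (C1) applies.

Otherwise, the segment joining them lies in the tube, and $s$ varies by less than $2R$ along it. There are three cases.

1. Both belong to one $\mathcal J_i$. This includes a station jet at station $i$ paired with a nearby jet of leg $i$. They are compatible by induction, or by (C1) if $i=0$.
2. Both are jets of one leg. Then (C1) applies.
3. One is an answer $(x,f,g)$ of leg $i$, and the other is a station jet $(x',f',g')\in\mathcal J_{i+1}$.

In the third case, the first jet is a jet of $W$. The point $x$ is no higher than $z_{i+1}$ and is within $10R$ of it. Thus $y\le f\le y+20R$, while $y-r^2\le f'\le y$. We apply (b) at level $j-1$.

If $x'$ is at least $r$ higher than $z_{i+1}$, then $|x-x'|\ge r$ and $|f-f'|\le20R+r^2\le2r^2$. So (C2) applies.

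Otherwise, the second jet is a jet of $\widetilde W$. If $f<y+1$, the test shows that the first is also a jet of $\widetilde W$, and (C1) applies. If $f\ge y+1$, then

$$
1\le f-f'=W(x)-\widetilde W(x')\le W(x)-W(x')\le2|x-x'| .
$$

This gives $|x-x'|\ge1/2$ and $f-f'\le4|x-x'|^2$, so (C2) applies. ∎

### 6.3. Interpolation of the Answers

We use Whitney's extension theorem in the following standard form [13], [10, Ch. VI]. Any finite family of pairwise compatible jets is interpolated by a function on $\mathbb R^2$ whose gradient is $CK$-Lipschitz.

The interpolant may be taken smooth, at the expense of a larger $C$. To see this, use a cutoff to replace it by its affine Taylor polynomial in a small disc about each data point. Then convolve with a narrow radial mollifier, which preserves affine functions.

**Theorem 6.4 (Deterministic lower bound).** *For all small $\varepsilon$ and every deterministic certified algorithm, there is a problem satisfying A1 and A2, with $u_0=0$, on which*

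$$
N_\varepsilon\ge\varepsilon^{-2}\exp\!\left(-C\sqrt{\log(1/\varepsilon)}\right).
$$

*Proof.* We may assume that the algorithm obeys (1.2) on every history, by replacing any other step with the zero step. This does not change its behaviour on genuine problems.

Let $L=\lceil\sqrt{\log(1/\varepsilon)}\rceil$, and let $\rho$ be the largest integer with

$$
3K_0M\rho^3(\Lambda\rho)^L<1/\varepsilon .
$$

Note that $\rho\to\infty$ as $\varepsilon\to0$. Put $\ell=3R_L$. Report a jet $(x,f,g)$ to the algorithm as the cost $f/(M\ell^2)$ and the gradient $g/(M\ell)$ at $u=x/\ell$. Then (1.2) implies $g^Td+M|d|^2\le0$, as required. Every reported gradient has norm at least $1/(K_0M\ell)>\varepsilon$.

Run the strategy of level $L$ from the wedge $h(x_1)-\alpha x_2-h(0)$ for $\rho^{2L}$ experiments. Interpolate the starting jet and the answers by a smooth function $f_0$ with $\|\nabla^2f_0\|\le CK$. Since $f_0(0)=0$ and $|\nabla f_0(0)|\le2$, we have $f_0(x)\ge-2|x|-CK|x|^2$.

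Fix a smooth $\psi\ge0$ that vanishes for $|x|\le2$ and equals $|x|^2$ for $|x|\ge3$. For a large absolute constant $C'$, the function

$$
f_1(x)=f_0(x)+C'R_L^2\,\psi(x/R_L)
$$

is positive for $|x|\ge\ell$. It still interpolates the answers, which lie in $[-R_L,R_L]^2$. Its Hessian is bounded in terms of $K$ alone, and we fix $M\ge K$ to be such a bound.

Then $\phi(u)=f_1(\ell u)/(M\ell^2)$ satisfies A1 and A2. The algorithm is deterministic, so on $\phi$ it repeats the same experiments. Thus $N_\varepsilon\ge\rho^{2L}$.

Finally, the choice of $\rho$ gives $\rho\le e^{L}$, and its maximality gives $3K_0M(2\rho)^{L+3}\Lambda^L\ge1/\varepsilon$. Together these imply $\rho^{2L}\ge\varepsilon^{-2}e^{-CL}$. ∎

The theorem covers the project-and-filter scheme of [2] with any deterministic rules for computing targets and projection parameters from the data. Fitting a model to all past experiments cannot improve its worst-case exponent.

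## 7. An Example: A Spiral Valley

The last result shows that the exponent $3/2$ comes from monotonic improvement itself, and not from the particular condition (1.2).

In polar coordinates $(r,\theta)$, let

$$
\phi=c_0\,\eta(r)\left(wr+2w^2\sin\psi\right),\qquad\psi=r/w+\theta . \tag{7.1}
$$

Here $\eta$ is a smooth cutoff with values in $[0,1]$, equal to $0$ for $r\le0.1$ and to $1$ for $r\ge0.2$. The initial experiment is $u_0=(0.8,0)$.

For $w\le10^{-3}$, the Hessian has norm at most $Cc_0$. We fix $c_0$ so that this is at most $2\beta$, with $\beta$ as in Lemma 3.2. Moreover, $\phi\ge0$, $\phi(u_0)\le c_0w$, and the initial sublevel set lies in $r\le0.8+4w$. So A1 and A2 hold.

**Theorem 7.1 (Lower bound for all monotone algorithms).** *Let $\varepsilon$ be small and $w=2\sqrt{\varepsilon/c_0}$. On (7.1), every monotone algorithm, randomized or not, has $N_\varepsilon\ge c\,\varepsilon^{-3/2}$ almost surely.*

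*Proof.* For $0.2\le r\le1$, the radial and angular components of the gradient are

$$
c_0w(1+2\cos\psi)\qquad\text{and}\qquad 2c_0w^2r^{-1}\cos\psi .
$$

If $|\cos\psi|\le1/4$, the first is at least $c_0w/2$. Otherwise, the second has magnitude at least $c_0w^2/2$. In both cases $|g|\ge2\varepsilon$. So if $N=N_\varepsilon$ is finite, then $|u_N|<0.2$.

Follow the indices $N,p(N),p(p(N)),\dots$ of Lemma 3.2 back to $0$. In reverse order, they define a polygonal path from $u_0$ to $u_N$ with at most $N$ edges, along which $\phi$ is nonincreasing. By (3.1), the squared edge lengths sum to at most $c_0w/\beta$.

Cut the path at its first visits to the radii $0.8-14wi$, for $0\le i\le\lfloor0.6/(14w)\rfloor$. The pieces between consecutive cuts lie in $r\ge0.2$. Choose $\theta$ continuously along one of them, and suppose that its oscillation is less than $1$.

Then $\psi$ falls by more than $13>4\pi$ along the piece. For some integer $l$, it passes through $4\pi/3+2\pi l$ and later through $2\pi/3+2\pi l$. Between these two moments, the quantity

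$$
\phi/(c_0w^2)=\psi+2\sin\psi-\theta
$$

increases by more than $2\sqrt3-2\pi/3-1>0$. This contradicts monotonicity along the path.

Each piece therefore has length at least $0.2$, and the path has length at least $c/w$. By the Cauchy–Schwarz inequality, $(c/w)^2\le Nc_0w/\beta$. Thus $N$ is at least a constant multiple of $w^{-3}$, and hence of $\varepsilon^{-3/2}$. ∎

The function (7.1) does not depend on the algorithm. The bound therefore holds even for an algorithm equipped with a perfect model of it, provided that the algorithm must remain monotone should the model be wrong.

## 8. Concluding Remarks

With two variables, an $\varepsilon$-stationary point can be found in $O(\varepsilon^{-1/2})$ unrestricted experiments [8]. If no experiment may increase the cost, the optimal expected number is $\Theta(\varepsilon^{-3/2})$. The condition of Bunin, François and Bonvin attains this optimum when its steps are randomized. With deterministic steps, its best worst-case count is $\varepsilon^{-2+o(1)}$.

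These are asymptotic statements for exact measurements, and the constants have not been optimized. Three questions remain open:

- Theorem 6.4 concerns steps certified at the current point, as in [2]. We do not know whether it extends to deterministic monotone algorithms that may also step from older experiments.
- The area and separation arguments of Section 5 are planar. They do not determine the randomized exponent for three or more variables.
- We have not treated active bounds or experimental constraints, where a circulation would also have to follow the boundary of the feasible region.
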